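\documentclass[12pt]{article}
\usepackage[a4paper, total={6.5in, 9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Cheap Information and Preemption: a Correction and a Short Proof for the Strategic Wald Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The main theorem of \citet{Bai} lists symmetric equilibria of a two-player Wald problem with private Poisson signals and a first-mover advantage. That theorem is false as printed. I give an elementary proof of a corrected version under the same hypotheses: a late mover still profits in the good state, bad news arrives faster than good news but less than twice as fast, and information is sufficiently cheap. The two learning regimes follow from one shooting argument and one stability estimate. They hold in the printed form exactly when an explicit inequality on the parameters holds, and they hold without it if players may exit at a positive date. Immediate randomisation is never an equilibrium, and immediate risky action requires a higher prior than was claimed.
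\end{abstract}

\section{Introduction}

Two firms test the same technology in secret. Each can commit to production, abandon the project, or pay for further tests. Testing protects a firm from backing a bad technology, but meanwhile its rival may commit first without being seen. \citet{Bai} models this situation as a game between two Wald decision makers. Theorem 1 of that paper states that, for cheap information and a restricted ratio of signal rates, five kinds of symmetric equilibrium occur on five ranges of priors.

The objective of this paper is a simple proof of that theorem. The objective cannot be met literally, because the statement is false. I therefore keep its hypotheses and determine what is true of each of its five claims.

The claim about immediate exit is correct. The two claims about learning, which are the core of the theorem, hold together if and only if inequality \eqref{C} below holds. When \eqref{C} fails, a brief look followed by exit can be profitable, and the two claims are restored by allowing exit at a positive date. The claim about immediate randomisation fails for all parameters once information is cheap, since a player can profitably wait for a conclusive signal. The same deviation raises the cutoff for immediate risky action. Finally, one of the asserted inequalities between cutoffs can fail. This may leave some priors uncovered, and I supply an equilibrium for them.

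The proof rests on one observation. When information is cheap, random stopping can be confined to a short window around the date at which a lone player would stop. On that window the intermediate value theorem produces the stopping distribution, and a comparison of payoffs shows that the window has little effect on how the value depends on the prior. One construction then serves both learning regimes. No Hamilton--Jacobi--Bellman equation is needed, and no result of \citet{Bai} is used.

\paragraph{Related literature}
The single-player problem goes back to \citet{Wald}; see \citet{CM} for Poisson signals. The game, the strategy classes and the indifference equation are due to \citet{Bai}, as is the idea of adjusting the exit probability until players are indifferent about entering. I know of no other proof or correction of the theorem. Related preemption games with private information are studied by \citet{HS}, \citet{BBM} and \citet{BLM}.

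Two further ideas are borrowed. Choosing the starting date so that an indifference equation generates the right total probability is classical in games of timing \citep{Shiffman}, and \citet{SS} give a recent instance. Comparing payoffs at the top of the support is familiar from all-pay auctions \citep{BKV}.

\section{The model}

\subsection{Model setup}

Two players share a prior $p_0\in(0,1)$ that a fixed state $\omega\in\{H,L\}$ equals $H$. Each chooses when to take an irreversible action, $S$ or $R$, and pays a flow cost $c>0$ until then. Nobody discounts. Action $S$ pays zero. The first player to take $R$ receives $h$ in state $H$ and $-\ell$ in state $L$. This payoff is reduced by $D_\omega$ for the second player, and by $d_\omega$ for both players in a tie.\footnote{In the notation of \citet{Bai}, $h=u_H$, $\ell=-u_L$, $D_\omega=\bar\triangle_\omega$ and $d_\omega=\underline\triangle_\omega$.} The following assumptions are maintained throughout.

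\begin{assumption}\label{A1}
$D_\omega>d_\omega>0$ in both states.
\end{assumption}

\begin{assumption}\label{A2}
$\ell>0$ and $h>D_H$.
\end{assumption}

While she waits, a player receives a signal revealing the state at rate $a>0$ in state $H$ and at rate $b>a$ in state $L$. Signals are independent across players given the state. All signals and actions are private. The odds of $H$ after no signal up to date $t$ are
\[
x_t=xe^{(b-a)t},\qquad x:=\frac{p_0}{1-p_0}.
\]
The odds of a cutoff carry the same decoration as the cutoff, so that $x^*=p^*/(1-p^*)$. ``Sufficiently small $c$'' always refers to a bound that does not depend on the prior.

\subsection{Strategies and equilibrium}

After a signal, a player at once takes $R$ in state $H$ and $S$ in state $L$. A \emph{plan} $(t,R)$ or $(t,S)$ says when she stops and what she does if no signal has come. A \emph{strategy} is a distribution over plans. Write $\rho(t)$ and $\sigma(t)$ for the probabilities of plans that take $R$ and $S$, respectively, by date $t$.

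\begin{definition}
A strategy is a (symmetric) equilibrium if it is concentrated on plans that maximise expected payoff against that same strategy.
\end{definition}

This is Definition 3 of \citet{Bai}, for mixed strategies. A player observes nothing about her opponent, so a plan that is optimal at the outset remains optimal at every date it reaches.

\section{An illustrative example}\label{sec:example}

Three cutoffs in \citet{Bai} are explicit:
\[
x^L=\frac{\ell}{h},\qquad x^M=\frac{\ell+d_L}{h-d_H},\qquad \tilde x=\frac{b\ell-c}{aD_H+c}.
\]
Take the numbers in Figure 1 of that paper, with $a$ and $b$ read as rates: $h=\ell=1$, $D_\omega=0.7$, $d_\omega=0.5$, $a=0.6$ and $b=0.8$. Let $c\le0.025$. Then $p^L=1/2$ and $p^M=3/4$, while $\tilde p<2/3$. So the asserted inequality $p^M<\tilde p$ fails, however small $c$ is.

Next, for $p_0\in(p^L,p^M)$ the players are said to randomise between $R$ and $S$ at date zero, and at $p_0=p^M$ to take $R$ at once. In both cases their payoff is zero. A player who instead waits for a signal earns at least
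\[
p_0\Big(h-D_H-\frac ca\Big)-(1-p_0)\frac cb>0.11,
\]
and a long finite wait earns almost as much. The original argument checks only that a very short delay is unprofitable. A short delay loses the tie and brings almost no information, but a long delay reveals the state.

\section{Equilibrium analysis}

\subsection{Single decision maker benchmark}

\begin{proposition}\label{prop:single}
For sufficiently small $c$, there is a cutoff $\underline p$ such that $(0,S)$ is optimal for a lone player if and only if $p_0\le\underline p$. Its odds satisfy
\[
\frac{c}{bh}\le\underline x\le x^0:=\frac{c}{ah-c}.
\]
\end{proposition}

\subsection{Equilibrium strategies}

\paragraph{The immediate strategies}
\emph{Immediate $S$} and \emph{Immediate $R$} are the plans $(0,S)$ and $(0,R)$. An \emph{Immediate Mix} gives positive probability to each of these and to nothing else.

\paragraph{The Random Stopping Strategy}
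Here $\sigma\equiv0$, $\rho(0)=0$, and $\rho$ reaches one at a finite date. In the equilibria constructed below, $\rho$ has a positive density on an interval and is constant elsewhere.

\paragraph{The Mixed Learning Strategy}
With probability $m\in(0,1)$ the player uses Random Stopping. Otherwise she follows the plan $(\theta,S)$. I call $\theta$ the \emph{exit date}. \citet{Bai} allows only $\theta=0$.

\subsection{Main results}

Theorem 1 of \citet{Bai} assumes that $b<2a$ and that $c$ is sufficiently small. It asserts that $\underline p<p^*<p^L<p^M<\tilde p$ for some $p^*$. It also asserts that Immediate $S$, Mixed Learning with $\theta=0$, Random Stopping, Immediate Mix and Immediate $R$ give equilibria on $(0,\underline p]$, $(\underline p,p^*)$, $[p^*,\tilde p)$, $(p^L,p^M)$ and $[p^M,1)$, respectively. The corrected statement involves the inequality
\begin{equation}\label{C}
bD_H<2(b-a)h.\tag{C}
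\end{equation}

\begin{theorem}\label{thm}
Let $b<2a$ and let $c$ be sufficiently small. Then $p^L<\tilde p$, and there are cutoffs $p^*$ and $p^R$ with $\underline p<p^*<p^L<p^M<p^R$ such that:
\begin{enumerate}
\item[(i)] Immediate $S$ is an equilibrium if and only if $p_0\le\underline p$.
\item[(ii)] If $\underline p<p_0<p^*$, there is a Mixed Learning equilibrium. Its exit date is zero if and only if $x\le x^0$. Under \eqref{C}, this is the case on the whole range.
\item[(iii)] If $p^*\le p_0<\tilde p$, there is a Random Stopping equilibrium.
\item[(iv)] No Immediate Mix is an equilibrium at any prior.
\item[(v)] Immediate $R$ is an equilibrium if and only if $p_0\ge p^R$. As $c\to0$, $x^R$ tends to $(\ell+d_L)/(D_H-d_H)$.
\end{enumerate}
\end{theorem}

Parts (iv) and (v) show that the last two printed claims cannot be kept. The next result shows that \eqref{C} is exactly what the two printed claims about learning require. The example in Section \ref{sec:example} violates \eqref{C}.

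\begin{proposition}\label{prop:sharp}
Let $b<2a$, suppose that \eqref{C} fails, and let $c$ be sufficiently small. On some open interval of priors in $(\underline p,p^L)$ there is neither a Random Stopping equilibrium nor a Mixed Learning equilibrium with exit date zero.
\end{proposition}

The construction also departs from the original in one respect. \citet{Bai} lets randomisation begin at any date in an interval and end with $\rho'>0$. By \eqref{dV} below, a player would then gain by waiting slightly beyond her opponent's last stopping date. The density must instead vanish at that date, and this restricts the starting date. For this reason $p^*$ is defined afresh in the proof, and not by the fixed-point formula of \citet{Bai}.

\section{Extension}

If $\tilde p<p^R$, Theorem \ref{thm} exhibits no equilibrium between these two cutoffs. The same construction fills the gap.

\begin{proposition}\label{prop:gap}
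Let $b<2a$ and let $c$ be sufficiently small. If $\tilde p\le p_0<p^R$, there is an equilibrium that uses Random Stopping with some probability $m\in(0,1]$ and Immediate $R$ otherwise. Hence a symmetric equilibrium exists at every prior.
\end{proposition}

\section{Conclusion}

With cheap information and $a<b<2a$, the learning equilibria proposed by \citet{Bai} survive, provided that \eqref{C} holds or exit may be delayed. The prediction that preemption stops all learning as soon as $p_0>p^L$ does not. I make no claim about uniqueness, about larger costs, or about the extensions in that paper.

\appendix

\section{Formulation of the player's problem}

Divide all payoffs by $1-p_0$. Let $F_\omega(t)$ be the probability that the opponent has taken $R$ by date $t$ in state $\omega$. The event of no signal by $t$ has weight $xe^{-at}=e^{-bt}x_t$ in state $H$ and $e^{-bt}$ in state $L$. The plans $(t,S)$ and $(t,R)$ therefore pay
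\begin{align}
V_S(t)&=\int_0^te^{-bs}g(s)\,ds,\qquad g(s):=x_s\big[a(h-D_HF_H(s))-c\big]-c,\label{VS}\\
V_R(t)&=V_S(t)+e^{-bt}\big[x_t(h-D_HF_H(t))-\ell-D_LF_L(t)\big],\label{VR}
\end{align}
where \eqref{VR} applies when a tie at $t$ has probability zero. The two payoffs have a common limit as $t\to\infty$, and against any opponent
\begin{equation}\label{wait}
V(\infty)\ge x\Big(h-D_H-\frac ca\Big)-\frac cb.
\end{equation}

Put $q=1-\sigma-\rho$. For the strategies built below, $F_H'=e^{-at}(aq+\rho')$ and $F_L'=e^{-bt}\rho'$ except at finitely many dates. Differentiating \eqref{VR} gives
\begin{equation}\label{dV}
V_R'=e^{-bt}N-k\rho',
\end{equation}
where
\[
N(t)=n(t)+bD_LF_L(t)-aD_Hx_te^{-at}q(t),
\]
\[
n(t)=b\ell-c-cx_t,\qquad k(t)=D_Hxe^{-2at}+D_Le^{-2bt}.
\]

\section{Proof of Proposition \ref{prop:single}}

Set $F_H=F_L=0$ and take $c<\min\{ah,b\ell\}$. The payoff of every plan is affine and nondecreasing in $x$. If $x\le c/(bh)$, then
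\[
V_R(t)\le xh-\frac cb\le0,\qquad V_S(t)\le xh(1-e^{-at})-\frac cb(1-e^{-bt})\le0.
\]
If $x>x^0$, then $V_S'(0)=x(ah-c)-c>0$. So the odds at which no plan has a positive payoff form an interval $(0,\underline x]$ with the stated bounds. \qed

\section{Proof of Theorem \ref{thm}}

Steps 1 and 2 construct a candidate strategy and study its payoff. Steps 3 to 5 prove parts (iii) and (ii). Step 6 treats the immediate strategies.

In Steps 1 to 5, $x$ is bounded by a fixed number that exceeds both $b\ell/(aD_H)$ and $(\ell+d_L)/(D_H-d_H)$. Limits are taken as $c\to0$ and are uniform in $x$ and $m$. For use in Appendix \ref{app:gap}, Steps 1 and 2 are also uniform in $\ell$ on compact subsets of $(0,\infty)$.

\paragraph{Step 1: the candidate}
Define $T$ by $n(T)=0$ and put $\varepsilon=1/(10b)$. Then $T\to\infty$, and
\[
n(t)=(b\ell-c)\big(1-e^{(b-a)(t-T)}\big).
\]
Fix $m\in[0,1]$ and $\theta<T/2$, and let the opponent follow the plan $(\theta,S)$ with probability $1-m$.

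\begin{lemma}\label{lem:window}
There are dates $\tau\le\bar\tau$ in $[T-\varepsilon,T+\varepsilon]$ and a continuous function $\rho$, all independent of $\theta$, with the following properties. The function $\rho$ equals $0$ up to $\tau$, has positive derivative on $(\tau,\bar\tau)$, and equals $m$ from $\bar\tau$ on. Against this strategy, $V_R$ rises on $[T/2,\tau]$, is constant on $[\tau,\bar\tau]$, and falls afterwards. If $x<\tilde x$, it also rises on $[0,T/2]$.
\end{lemma}

\begin{proof}
Since $b<2a$, the function $e^{bt}k(t)=D_Hx_te^{-at}+D_Le^{-bt}$ is decreasing, and its value $\eta$ at $T/2$ tends to zero. For $t\ge T/2$ we have $q=m-\rho$. So if $\rho$ is nondecreasing and vanishes up to $T/2$, then for $t\ge T/2$
\begin{equation}\label{Nn}
N\ge n-a\eta,\qquad\text{and}\qquad N\le n+b\eta\ \text{ as long as }\rho\le m.
\end{equation}

Given $\tau\in[T-\varepsilon,T+\varepsilon]$, set $\rho=F_L=0$ up to $\tau$. On $[\tau,T+\varepsilon]$ solve
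\[
\rho'=e^{-bt}\max\{N,0\}/k,\qquad F_L'=e^{-bt}\rho'.
\]
The system is globally Lipschitz in $(\rho,F_L)$, so $\rho(T+\varepsilon)$ is a continuous function of $\tau$. It is zero for $\tau=T+\varepsilon$. For $\tau=T-\varepsilon$ it is at least $\eta^{-1}\int_{T-\varepsilon}^T(n-a\eta)\,dt$, which tends to infinity. Choose $\tau$ so that $\rho(T+\varepsilon)=m$, and keep $\rho=m$ afterwards.

By \eqref{Nn}, $N$ is positive on $[T/2,T-\varepsilon]$ and negative on $[T+\varepsilon,\infty)$. At any zero of $N$ in between, $\rho'=F_L'=0$, and so
\[
N'=n'+(2a-b)aD_Hx_te^{-at}q\le n'(T-\varepsilon)+a^2\eta<0.
\]
Thus $N$ has a single zero $\bar\tau$ in $[T/2,\infty)$, where it passes from positive to negative. If $m>0$, then $\tau<\bar\tau$. If $m=0$, then $\rho\equiv0$ and we may take $\tau=\bar\tau$. Equation \eqref{dV} now gives the shape of $V_R$ on $[T/2,\infty)$.

On $[0,T/2]$ we have $N\ge n-aD_Hx_te^{-at}$. This lower bound is concave in $t$ and positive at $T/2$. It is positive at $0$ precisely when $x<\tilde x$.
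\end{proof}

Fix one such $\rho$ for each parameter value. Call the resulting strategy the \emph{candidate}, and put $v_m=V_R(\tau)$. Note that $V(\infty)\le v_m$.

\paragraph{Step 2: the payoff of the candidate}
If $\rho$ were replaced by zero, \eqref{VS} would give $V(\infty)$ the value
\[
A=x\Big[h-\frac ca-\frac{D_H}{2}\big(1-(1-m)e^{-2a\theta}\big)\Big]-\frac cb,
\]
and integrating \eqref{dV} from $t\ge\theta$ to infinity would give $V_R(t)=A+\Phi(t)$, where
\[
\Phi(t)=\frac{cx}{a}e^{-at}+\frac{mD_Hx}{2}e^{-2at}-\Big(\ell-\frac cb\Big)e^{-bt}.
\]
Restoring $\rho$ adds $e^{-at}\rho(t)$ to $F_H(t)$ and $e^{-bt}\rho(t)+b\int_0^te^{-bs}\rho(s)\,ds$ to $F_L(t)$. Hence $V_R=A+\Psi$ for $t\ge\theta$, where
\begin{equation}\label{Psi}
\Psi(t)=\Phi(t)-k(t)\rho(t)-\int_0^t\big(aD_Hxe^{-2as}+bD_Le^{-b(t+s)}\big)\rho(s)\,ds.
\end{equation}
So $v_m=A+\psi$, where $\psi$ is the maximum of $\Psi$ on $[T/2,\infty)$.

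\begin{lemma}\label{lem:stable}
The function $\psi$ is continuous in $(x,m,\ell)$. It is Lipschitz in $x$, with a constant that tends to zero with $c$.
\end{lemma}

\begin{proof}
Take two parameter values, indexed by $1$ and $2$, so close that both intervals $[\tau_i,\bar\tau_i]$ lie in one interval $J$ of length $1/(4b)$. Let $\|\cdot\|$ be the supremum norm on $J$. Let $\zeta$ be the norm of the change in \eqref{Psi} when the parameters move from $1$ to $2$ with $\rho=\rho_2$ held fixed. Put
\[
k=k_1,\qquad\Delta=\rho_2-\rho_1,\qquad\delta=\psi_2-\psi_1,\qquad\mu=\|k\|\,|m_2-m_1|.
\]
The kernel in \eqref{Psi} is at most $bk(s)$, and $\Delta$ vanishes before $J$. Therefore, on $J$,
\begin{equation}\label{r}
\Psi_2-\Psi_1=-k\Delta+r,\qquad\|r\|\le\zeta+\tfrac14\|k\Delta\|.
\end{equation}
Each $\Psi_i$ is at most $\psi_i$ on $J$, with equality on $[\tau_i,\bar\tau_i]$. It follows that
\begin{equation}\label{two}
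k\Delta+\delta\le\|r\|\ \text{ on }[\tau_2,\bar\tau_2],\qquad k\Delta+\delta\ge-\|r\|\ \text{ on }[\tau_1,\bar\tau_1].
\end{equation}
Since $\Delta(\bar\tau_2)\ge m_2-m_1\ge\Delta(\bar\tau_1)$, evaluating \eqref{two} at these dates gives $|\delta|\le\|r\|+\mu$.

A positive maximum of $k\Delta$ is attained in $[\tau_2,\bar\tau_2]$, because $\Delta\le0$ before that interval and both $k$ and $\Delta$ are nonincreasing after it. Likewise, a negative minimum is attained in $[\tau_1,\bar\tau_1]$. So \eqref{two} also gives
\[
\|k\Delta\|\le\|r\|+|\delta|\le2\|r\|+\mu.
\]
With \eqref{r}, this yields $\|r\|\le2\zeta+\mu/2$, and hence $|\delta|\le2(\zeta+\mu)$. Continuity follows.

If only $x$ changes, then $\mu=0$. Also, \eqref{Psi} is affine in $x$ with a coefficient that is $O(e^{-aT/2})$ on $J$. This gives the Lipschitz bound locally, with a uniform constant, and therefore globally.
\end{proof}

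\paragraph{Step 3: the cutoff $p^*$ and Random Stopping}
For small $c$ we have $\underline x\le x^0<x^L<\tilde x$ and $c<a(h-D_H)/2$. Define $\bar\theta>0$ by $a(h-D_H)e^{(b-a)\bar\theta}=2bh$. It does not depend on $c$, so $\bar\theta<T/2$ for small $c$. By \eqref{VS} and the bound $\underline x\ge c/(bh)$, against any opponent
\begin{equation}\label{gpos}
g>0\ \text{ on }[\bar\theta,\infty)\ \text{ if }x\ge\underline x,\qquad g>0\ \text{ everywhere if }x\ge x^L.
\end{equation}

Let $P$ be the function $V_S$ for $F_H(t)=1-e^{-at}$. Against the candidate with $m=1$, we have $V_S=P$ on $[0,\bar\theta]$ and $A=P(\infty)$. For $x\in[\underline x,\tilde x)$ define
\[
\Gamma(x)=v_1-\max_{t\le\bar\theta}P(t)=\psi+\min_{t\le\bar\theta}\big[P(\infty)-P(t)\big].
\]
Each bracket is affine in $x$, with slope at least $e^{-a\bar\theta}(h-D_H)/2$. By Lemma \ref{lem:stable}, $\Gamma$ is continuous and strictly increasing for small $c$.

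At $\underline x$ we have $\Gamma\le v_1<0$, because the plan $(\tau,R)$ earns strictly less against the candidate than it earns for a lone player. At $x^L$ we have $\Gamma>0$, because \eqref{gpos} gives $P(t)<V(\infty)\le v_1$ for $t\le\bar\theta$. So $\Gamma$ has a unique zero $x^*$, and $\underline x<x^*<x^L$.

Let $x^*\le x<\tilde x$ and take the candidate with $m=1$. Every plan in its support pays $v_1$, and $V_R\le v_1$ everywhere by Lemma \ref{lem:window}. On $[0,\bar\theta]$ we have $V_S\le v_1$ because $\Gamma\ge0$. At later dates, $V_S\le V(\infty)\le v_1$ by \eqref{gpos}. This proves (iii).

\paragraph{Step 4: Mixed Learning}
Let $\underline x<x<x^*$, and let $\theta$ be the smallest maximiser of $P$ on $[0,\bar\theta]$. Then $P(\theta)>v_1\ge P(\bar\theta)$, so $\theta<\bar\theta$. Consider the candidate with this exit date and any $m$. We have $V_S=P$ on $[0,\theta]$. Hence $g(\theta)\le0$, with equality if $\theta>0$.

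On $[\theta,\bar\theta]$, $F_H(t)$ equals a constant not exceeding one, minus $me^{-at}$. There $g+c$ is a nonnegative combination of $e^{(b-a)t}$ and $e^{(b-2a)t}$, so $g$ is convex. Together with \eqref{gpos}, this shows that after $\theta$ the function $V_S$ first weakly falls and then rises. By Lemma \ref{lem:window}, the best payoff against the candidate is therefore
\[
\max\{P(\theta),v_m\}.
\]

For $m=0$, the best payoff exceeds $P(\theta)$. If $\theta=0$, this is because the player is alone and $x>\underline x$. If $\theta>0$, it is because $F_H$ is constant after $\theta$, so that $g$ increases strictly from $g(\theta)=0$. Thus $v_0>P(\theta)>v_1$. By Lemma \ref{lem:stable}, $v_m=P(\theta)$ for some $m\in(0,1)$. For this $m$, every plan in the support of the candidate is optimal.

\paragraph{Step 5: the exit date}
Let $\underline x\le x<x^*$. If $x>x^0$, then $P'(0)>0$ and so $\theta>0$. If $x\le x^0$, then $P'(0)\le0$, and the convexity argument of Step 4 shows that $P$ is maximised on $[0,\bar\theta]$ at an endpoint. Since $\theta<\bar\theta$, we get $\theta=0$.

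It remains to show that \eqref{C} implies $x^*\le x^0$. Let $W=P(\infty)+\Phi$, with $m=1$, be the payoff $V_R$ against an opponent who acts only after a signal. Put $\gamma=(1-a/b)h-D_H/2$, so that \eqref{C} reads $\gamma>0$. At $x=x^0$,
\begin{equation}\label{W}
\frac{W(t)}{x^0}=\gamma-c\Big(\frac1a-\frac1b\Big)+e^{-at}\Big[\frac ca+\frac{D_H}{2}e^{-at}-\frac{\ell-c/b}{x_t}\Big].
\end{equation}
Now $v_1=W(\tau)$, and both $\tau$ and $x_\tau$ tend to infinity. So $v_1/x^0\to\gamma>0$. If $x^0<x^*$, however, then $\theta=0$ at $x^0$ and $v_1<P(0)=0$, a contradiction. This completes (ii).

\paragraph{Step 6: the immediate strategies}
A player facing Immediate $S$ is alone, so (i) is Proposition \ref{prop:single}.

In an Immediate Mix equilibrium, $(0,R)$ must pay zero, as $(0,S)$ does. This requires $x>x^L$. For small $c$, the bound \eqref{wait} is positive for all such $x$, so some plan pays more than zero. This proves (iv).

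Against Immediate $R$, the plan $(0,R)$ pays $x(h-d_H)-\ell-d_L$. Every other plan pays $\alpha x-\beta$ for some $\alpha\le h-D_H$ and $\beta\ge0$ that do not depend on $x$. So $(0,R)$ is optimal if and only if
\[
x\ge x^R:=\sup\frac{\ell+d_L-\beta}{h-d_H-\alpha},
\]
where the supremum is over the other plans. Using \eqref{wait} for the lower bound,
\[
\frac{\ell+d_L-c/b}{D_H-d_H+c/a}\le x^R\le\frac{\ell+d_L}{D_H-d_H}.
\]
The common limit of these bounds exceeds $x^M$ because $D_H<h$, and $x^M>x^L$ by Assumption \ref{A1}. This proves (v) and the order of the cutoffs. \qed

\section{Proof of Proposition \ref{prop:sharp}}

Here $\gamma\le0$. The bracket in \eqref{W} is bounded above, and for small $c$ it is positive only if $x_t>\ell/D_H$. At such dates
\[
e^{-at}=(x^0/x_t)^{a/(b-a)}=o(c),
\]
because $x^0=O(c)$ and $b<2a$. Hence $\sup_tW(t)<0$ at $x=x^0$. Each $W(t)$ is affine in $x$ with slope at most $h$, so the same holds on an interval $(x^0,x^1)\subset(\underline x,x^L)$. Fix $x$ in this interval.

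In state $H$, a Random Stopping opponent has taken $R$ strictly before $t$ with probability at least $1-e^{-at}$. So every plan $(t,R)$ pays at most $W(t)<0$, and Random Stopping is not a best reply to itself.

Against a Mixed Learning opponent, $F_H(0+)=0$, so $V_S'(0)=x(ah-c)-c>0$. Hence $(0,S)$ is not optimal, and the exit date cannot be zero. \qed

\section{Proof of Proposition \ref{prop:gap}}\label{app:gap}

Let the opponent follow $(0,R)$ with probability $1-m$. Compared with following $(0,S)$, this adds $1-m$ to both $F_H$ and $F_L$. Payoffs at positive dates are therefore those of Step 1 with $\theta=0$, after replacing $h$ by $h-(1-m)D_H$ and $\ell$ by $\ell+(1-m)D_L$. The parameter $h$ enters only through $A$. Distribute the remaining probability $m$ as in Lemma \ref{lem:window}, with the new value of $\ell$. The resulting payoff $v_m$ is continuous in $m$ by Lemma \ref{lem:stable}.

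On $(0,T/2]$, $N$ is concave, and it is positive at $T/2$. So $V_R$ has no interior peak on this interval, and $V_R(t)\le\max\{V_R(0+),v_m\}$ for all $t>0$. By Assumption \ref{A1}, $V_R(0+)$ is at most the payoff of $(0,R)$, namely
\[
u_m=x\big(h-(1-m)d_H\big)-\ell-(1-m)d_L.
\]
Since $x>x^L$, \eqref{gpos} gives $V_S\le V(\infty)\le v_m$. The best payoff is thus $\max\{u_m,v_m\}$.

If $v_1\ge u_1$, take $m=1$. Otherwise, note that $v_0>u_0$ because $x<x^R$, and choose $m\in(0,1)$ with $v_m=u_m$. In either case every plan in the support is optimal. All other priors are covered by Theorem \ref{thm}. \qed

\end{document}
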